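# Density-Preserving Thinning of Point Data under Continuous Zoom

Claude

*Autonomous unpublished manuscript*

A map of a large point dataset can display only $K$ records at a time, and a displayed record must not vanish when the user zooms in on it. The standard solution ranks the records at random and shows the first $K$ in the viewport. It misrepresents parts of the viewport by about $\sqrt K$ records. A sample tailored to one viewport reduces this error to a power of $\log K$, but samples tailored to different viewports need not be consistent. This paper shows that, for axis-parallel square viewports of any position and size, consistency costs only polylogarithmic factors.

First, we show that every planar dataset has a randomized ranking under which each such viewport has expected error $O(\log^{9/2}K)$, measured over all axis-parallel rectangles inside it. This bound does not depend on the number $n$ of records. There is also a single ranking with error $O(\log^{9/2}(K+\log n))$ in all viewports at once. Second, we prove the discrepancy theorem behind these bounds, a local form of Tusnády's problem. For every $m\ge2$, any finite planar set has a two-coloring in which every axis-parallel rectangle inside an axis-parallel square with at most $m$ points has imbalance $O(\log^{7/2}m)$. Finally, we show that the improvement does not survive attribute filters. With one threshold filter, there are datasets on which every precomputed ranking has expected error $\Omega(\sqrt K)$ in some view.

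Categories and Subject Descriptors: H.2.8 [Database Management]: Spatial databases and GIS; F.2.2 [Analysis of Algorithms]: Geometrical problems and computations

General Terms: Algorithms, Theory

Additional Key Words and Phrases: thinning, spatial sampling, zoom consistency, discrepancy, relative approximations

## 1. INTRODUCTION

People read maps of point data to learn where the data is concentrated. Since a browser can draw only a small number $K$ of records, what they actually see is a sample. Das Sarma et al. [2013] formalized the choice of this sample as the *thinning* problem. Its main constraint is zoom consistency: a visible record stays visible when the user zooms in on it. For points, their algorithm Rand orders the records at random and shows the first $K$ in each map cell. They left open the objective of respecting spatial density, the extension to continuous zoom, and thinning that depends on a query.

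We ask how faithful a consistent sample can be. If a neighborhood holds half of the records on the screen, it should receive $K/2$ of the visible ones, and Rand misses this target by about $\sqrt K$. For one fixed viewport, discrepancy theory gives a sample with error $O(\log^{3/2}K)$ in every rectangle. Three things make it hard to approach this accuracy throughout a map:

- **Nesting.** A record chosen for a large viewport is forced into every smaller viewport that contains it.
- **Overlap.** With continuous zoom and pan, viewports do not form a tree. One record can lie in arbitrarily many different viewports that hold only a few records each.
- **Scale.** Balancing all rectangles of the dataset at once gives an error that grows with $n$, whereas the guarantee of Rand depends only on $K$.

We obtain three results. First, we replace the random order by one whose error in any given square viewport is $O(\log^{9/2}(K+\log(1/\delta)))$ with probability at least $1-\delta$. Relative accuracy $\varepsilon$ in expectation therefore takes $O(\varepsilon^{-1}\log^{9/2}(1/\varepsilon))$ visible records instead of $\Theta(\varepsilon^{-2})$, whatever the size of the dataset. This is optimal up to the power of the logarithm. The serving algorithm is unchanged. We also give an order that works for all viewports simultaneously, with only a doubly logarithmic dependence on $n$.

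Second, we prove that the discrepancy of rectangles can be bounded locally, in terms of the number of points in a surrounding square. This is the main technical result. It also yields relative $(p,\varepsilon)$-approximations for squares whose size is linear in $1/p$ and nearly linear in $1/\varepsilon$.

Third, we show that if the user may also apply a threshold filter on one attribute, then no precomputed order improves on Rand by more than a constant factor in the worst case.

Section 2 reviews earlier work, and Section 3 states the problem and the main theorems. Sections 4 and 5 prove the discrepancy theorem, first for shallow datasets and then in general. Section 6 turns it into a thinning scheme. Section 7 gives lower bounds, and Section 8 concludes.

## 2. RELATED WORK

Consistency under zooming was studied for labels by Been et al. [2006] and for records by Das Sarma et al. [2013]. Park et al. [2016] choose samples that optimize a visual loss function. The closest work in visualization is that of Zheng et al. [2017], who use a space-filling curve to order a dataset so that its prefixes approximate its kernel density. Their guarantee concerns prefixes of the whole dataset. Ours concerns the restriction of the order to each viewport.

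Tusnády's problem asks how well $n$ points can be two-colored so that all axis-parallel rectangles are balanced. Nikolov [2017] proved the bound $O(\log^{3/2}n)$ in the plane, and Wei [2026] showed that it is tight. The standard technique of repeated halving [Matoušek 1999] turns Nikolov's bound into an order with error $O(\log K\log^{3/2}n)$ in every viewport. To our knowledge, the smaller of this and $\sqrt K$ was the best available bound for our problem. It is already polylogarithmic in $K$ when $n$ is polynomial in $K$. Our contribution is to remove the dependence on $n$.

Relative $(p,\varepsilon)$-approximations are samples that are accurate in every range holding at least a $p$ fraction of the data. Random samples of size $O(\log(1/p)/(\varepsilon^2p))$ have this property; see Har-Peled and Sharir [2011]. For planar rectangles, Ezra [2013] replaced the numerator by $\log\log(1/p)+\log(1/\varepsilon)$, and Nikolov's bound gives size $O(\log^{3/2}(1/(\varepsilon p))/(\varepsilon p))$. None of these bounds is linear in $1/p$.

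Coloring guarantees that do not depend on $n$ are the subject of polychromatic coloring, surveyed by Damásdi et al. [2025]. There one asks that each large range contain every color, while we ask for nearly equal numbers of the two colors. Ackerman et al. [2017] showed that points can be two-colored so that every square with sufficiently many points contains both colors. Even this weaker property fails for disks [Pach et al. 2007] and for arbitrary axis-parallel rectangles [Chen et al. 2009]. Neither family can therefore replace squares in our coloring theorem.

Our proofs borrow several devices. Assigning intervals to recursively chosen cut points resembles the pillar method of Davies and McCarty [2021]. The slabs in Section 5.1 are those of the sweep used by Planken and Ueckerdt [2024], and we group them with a weighted variant of heavy paths [Sleator and Tarjan 1983]. Covering a square by smaller squares is related to self-coverability [Keszegh and Pálvölgyi 2014]. The filter lower bound uses the tree hypergraph of Pach et al. [2007].

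## 3. DEFINITIONS

We describe the model in Section 3.1 and the objective in Section 3.2. Section 3.3 states the main theorems.

### 3.1. Viewports and priority orders

A *dataset* $P$ is a set of $n$ records, each located at a point of the plane. Locations may coincide. We write $n(A)$ for the number of records in a region $A$. All rectangles and squares are closed and axis-parallel. Logarithms have base 2, and all implied constants are absolute.

*Definition 3.1 (Viewport).* A *viewport* is a square of any position and size. Given a linear order on $P$, let $\mathrm{Top}_k(Q)$ be the set of the first $\min(k,n(Q))$ records in the viewport $Q$. With visibility bound $K$, the viewport displays $\mathrm{Top}_K(Q)$.

Screens of any other fixed aspect ratio reduce to squares by rescaling one axis. Every order is zoom consistent: if $Q'\subseteq Q$, then $\mathrm{Top}_K(Q)\cap Q'\subseteq \mathrm{Top}_K(Q')$. Every viewport also shows as many records as it may. Restricted to the cells of a spatial tree, an order thus gives a strongly maximal thinning solution in the sense of Das Sarma et al. [2013].

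We specify an order by distinct *priorities* $u(p)\in(0,1]$, with smaller values first.

### 3.2. The density objective

*Definition 3.2 (Density Error).* The error of an order in a viewport $Q$ with $n(Q)\ge1$ is
$$\mathrm{err}_K(Q)=\max_{1\le k\le \min(K,n(Q))}\ \max_{R\subseteq Q}\ \left|\,|\mathrm{Top}_k(Q)\cap R|-k\,\frac{n(R)}{n(Q)}\right|,$$
where $R$ ranges over rectangles. Empty viewports have error zero.

The error is always at most $K$. By standard sampling bounds, a uniformly random order has expected error $O(\sqrt K)$, and this is attained when $n(Q)\ge K$ and some rectangle holds half of the records of $Q$.

The error also controls heat maps. A Gaussian kernel of height one is an average of indicator functions of rectangles. So when $n(Q)\ge K$, its means over the visible records and over all records of $Q$ differ by at most $\mathrm{err}_K(Q)/K$, for every center and bandwidth.

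A *coloring* of a dataset $X$ is a map $\chi:X\to\{-1,+1\}$, and $\chi(A)$ is the sum of the colors in $A$. We write $\mathrm{SW}(z)$ for the closed quadrant to the left of and below a point $z$.

*Example 3.3.* Take the complete $h$-ary tree of depth $h$. Number its nodes in preorder twice, once from left to right and once from right to left, starting with 0 at the root. Place a record for each non-root node at the pair of its two numbers. The records in $\mathrm{SW}(v)$ are then exactly those on the path from the root to $v$. Hence every root-to-leaf path is the content of a viewport. An independent random coloring makes one of these paths monochromatic with probability at least $(1-2^{-h})^h$. A good coloring must instead correct its errors along each path.

### 3.3. Outline of our solution

**THEOREM 3.4 (DENSITY-PRESERVING THINNING).** *Let $P$ be a dataset of $n\ge1$ records and let $K\ge2$.*

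1. *For every $\delta\in(0,1/2]$ there are random priorities, each uniform on $(0,1]$, such that each fixed viewport $Q$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{err}_K(Q)=O\big(\log K\cdot\log^{7/2}(K+\log(1/\delta))\big).$$
*In particular, $\delta=1/K$ gives expected error $O(\log^{9/2}K)$.*
2. *There are random priorities, each uniform on $(0,1]$, such that with probability one all viewports satisfy $\mathrm{err}_K(Q)\le 2E$, where*
$$E=O\big(\log K\cdot\log^{7/2}(K+\log n)\big).$$
*If $E\le K<n(Q)$, then each record of $Q$ is visible in $Q$ with probability between $(K-E)/n(Q)$ and $(K+E)/n(Q)$.*

The priorities come from repeated applications of the next theorem.

**THEOREM 3.5 (LOCAL DISCREPANCY).** *There is a constant $C_0$ such that, with $\lambda(m)=C_0\log^{7/2}m$, the following holds. For every dataset $X$ and integer $m\ge2$ there is a coloring $\chi$ with*
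$$|\chi(R)|\le\lambda(m)\left(1+\frac{|Q\cap X|}{m}\right)$$
*for every square $Q$ and every rectangle $R\subseteq Q$.*

The proofs of these two theorems use one outside result.

**THEOREM 3.6 ([Nikolov 2017]).** *For $m\ge2$ there is an integer $T(m)=O(\log^{3/2}m)$ such that any set of at most $m$ points in the plane has a coloring with $|\chi(R)|\le T(m)$ for all rectangles $R$.*

In proving Theorem 3.5 we may assume *general position*: $X\subset(0,1)^2$, no two records share an $x$- or a $y$-coordinate, and no coordinate is a dyadic rational. Indeed, there are only finitely many pairs $(R\cap X,Q\cap X)$. Fix a representative $R\subseteq Q$ for each pair, and enlarge both by the same small margin. Any sufficiently small perturbation of the records now preserves all these pairs, and we can then rescale. Sections 4 and 5 assume general position.

## 4. SHALLOW DATASETS

We begin with a class of datasets that contains Example 3.3.

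*Definition 4.1 (Shallow Set).* A set $Y$ is *$m$-shallow* if, after possibly reflecting the coordinate axes, $|\mathrm{SW}(p)\cap Y|\le m$ for every $p\in Y$.

Section 4.1 proves a coloring lemma for intervals, and Section 4.2 reduces shallow sets to intervals.

### 4.1. Coloring intervals

For a family $\mathcal I$ of intervals and reals $a\le b$, let $\mathcal I[a,b]$ be the set of members that contain $[a,b]$.

**LEMMA 4.2 (ONE-SIDED COLORING).** *Let $B$ be a family of at most $m$ closed intervals with distinct endpoints and a common point. Let $T=T(m)$ and $s\in\{-1,+1\}$. There is a coloring with $|\chi(B[a,b])|\le5T$ for all $a\le b$, and $s\cdot\chi(B[x,x])\le0$ for all $x$.*

PROOF. View each interval as the point given by its two endpoints, and apply Theorem 3.6. Then give the color $-s$ to the $T$ intervals that start first and to the $T$ intervals that end last, or to all intervals if $|B|<T$. This changes any sum by at most $4T$, which proves the first claim.

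If $x$ is at or to the left of the common point, then $B[x,x]$ is a prefix in the order of left endpoints. If the prefix has at most $T$ members, they all have color $-s$. Otherwise its first $T$ members contribute $-T$ to $s\cdot\chi$. The remaining members are cut out by a rectangle, so they contributed at most $T$ before the recoloring, which can only lower their contribution. The case of $x$ on the right is symmetric. □

**LEMMA 4.3 (INTERVALS).** *Let $\mathcal I$ be a finite family of closed intervals with distinct endpoints, such that each real number lies in at most $m$ of them, where $m\ge2$. There is a coloring with $|\chi(\mathcal I[a,b])|=O(\log^{5/2}m)$ for all $a\le b$.*

PROOF. We build a binary tree in which each node $v$ has an open interval $J_v$ and a *batch* $B_v\subseteq\mathcal I$. The root has $J_v=\mathbb R$. If $J_v$ contains no member of $\mathcal I$, then $v$ is a leaf with an empty batch. Otherwise we choose a cut point $c_v\in J_v$. The batch $B_v$ consists of the members that lie in $J_v$ and contain $c_v$, so $|B_v|\le m$. The children of $v$ receive the two components of $J_v\setminus\{c_v\}$.

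*Choosing the cuts.* Consider the endpoints in $J_v$ of intervals in the batches of proper ancestors of $v$. Give such an endpoint weight $(3/2)^d$ if its batch is $d$ levels above $v$. Let $c_v$ be a weighted median of these endpoints, so that each child receives at most half of the weight. If there are no such endpoints, let $c_v$ be an endpoint of any member of $\mathcal I$ inside $J_v$. Each cut uses up an endpoint, so the tree is finite, and the batches partition $\mathcal I$.

Each member of $B_v$ has at most one endpoint in each child. So if the total weight at $v$ is $W$, the total at a child is at most $\frac32(W/2+m)$. By induction it never exceeds $6m$. Let $L=O(\log m)$ be the least integer with $(3/2)^L>6m$. If $v$ is at least $L$ levels below $w$, then $J_v$ contains no endpoint from $B_w$. Hence:

(∗) If $v$ is at least $L$ levels below $w$, each member of $B_w$ contains $J_v$ or is disjoint from it.

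*Choosing the colors.* We color the batches from the top down. Let $D(v)$ be the sum of the colors of the intervals that contain $J_v$ and belong to batches $L,2L,3L,\dots$ levels above $v$. Color $B_v$ by Lemma 4.2, with $s=+1$ if $D(v)\ge0$ and $s=-1$ otherwise.

We claim that $|D(v)|\le5T$. Nodes of depth less than $L$ have $D(v)=0$. For any other node, let $w$ be its ancestor $L$ levels up, and take $x\in J_v$. By (∗),
$$D(v)=D(w)+\chi(B_w[x,x]).$$
Both terms have absolute value at most $5T$, and their product is at most zero. This proves the claim.

*Bounding the sums.* The nodes with $J_v\supseteq[a,b]$ form a path from the root, and their batches contain all of $\mathcal I[a,b]$. Group these nodes by depth modulo $L$. If $v$ is the deepest node of a group, then by (∗) the group contributes $D(v)+\chi(B_v[a,b])$. Therefore $|\chi(\mathcal I[a,b])|\le10TL$. □

### 4.2. From shallow sets to intervals

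**LEMMA 4.4 (JOIN).** *Let $R$ be a rectangle with $|R\cap Y|\le m$. Let $S\subseteq R\cap Y$ be nonempty, with $|\mathrm{SW}(p)\cap Y|\le m$ for all $p\in S$. Then the smallest southwest quadrant containing $S$ has at most $3m$ points of $Y$.*

PROOF. Let $p$ be the highest point of $S$ and $q$ the rightmost. The quadrant has apex $(x(q),y(p))$. It is covered by $\mathrm{SW}(p)$, $\mathrm{SW}(q)$, and the rectangle spanned by $p$ and $q$, which lies in $R$. □

**LEMMA 4.5 (SHALLOW COLORING).** *For $m\ge2$, every $m$-shallow set $Y$ has a coloring with $|\chi(R)|=O(\log^{5/2}m)$ for all rectangles $R$ with $|R\cap Y|\le m$.*

PROOF. Reflect so that the southwest quadrants are the small ones. We pass the points through a buffer, one operation per time step. If the buffer holds fewer than $3m$ points and some point has not yet entered, the leftmost such point enters. Otherwise the highest point that has not yet left leaves. This point is in the buffer: if it had not entered, the buffer would be full, and all $3m$ buffered points would lie southwest of it.

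Thus points enter by increasing $x$ and leave by decreasing $y$. Let $\mathcal I$ be the family of time intervals that they spend in the buffer. Color it by Lemma 4.3 with parameter $3m$.

Let $S=R\cap Y$ be nonempty, with highest point $p$ and rightmost point $q$. Suppose that $p$ leaves before $q$ enters. Just before $p$ leaves, the buffer holds $3m$ points, all to the left of $q$ and no higher than $p$. Together with $q$, they contradict Lemma 4.4. So the last entry time $a_1$ of $S$ precedes its first exit time $b_1$.

Take $a_0$ just before the first entry time of $S$, and $b_0$ just after its last exit time. The points that enter in $(a_0,a_1]$ and leave in $[b_1,b_0)$ are those in the bounding box of $S$, which are exactly the points of $S$. Hence
$$\chi(S)=\chi(\mathcal I[a_1,b_1])-\chi(\mathcal I[a_0,b_1])-\chi(\mathcal I[a_1,b_0])+\chi(\mathcal I[a_0,b_0]),$$
and each term is $O(\log^{5/2}m)$. □

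## 5. GENERAL DATASETS

We now split an arbitrary dataset into shallow parts, so that a square with few records meets few parts. We treat bottomless rectangles in Section 5.1 and squares in Section 5.2. Section 5.3 completes the proof of Theorem 3.5.

### 5.1. Bottomless rectangles

A *bottomless rectangle* is a region $[a,a']\times(-\infty,b]$.

**LEMMA 5.1 (BOTTOMLESS PARTITION).** *For $m\ge2$, every dataset can be partitioned into $2m$-shallow sets so that each bottomless rectangle with fewer than $m$ records meets $O(\log m)$ of them.*

PROOF. We build a binary tree of vertical slabs whose root is the whole plane. The *block* $B(I)$ of a slab $I$ consists of its $2m$ lowest records. If $I$ has at most $2m$ records, it is a leaf and its block contains them all. Otherwise we split $I$ by a vertical line that avoids the records and leaves $m$ members of $B(I)$ on each side. A member of $B(I)$ remains in the block of the child that contains it. We say that a record is *born* at the highest node whose block contains it.

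*Two blocks suffice.* Fix a bottomless rectangle with fewer than $m$ records and top side at height $b$. Call a slab *full* if it is not a leaf and its whole block has height at most $b$. The maximal slabs that are not full partition the plane. In each of them, all records of height at most $b$ belong to the block. Unless such a slab is the root, it also holds $m$ records of height at most $b$, inherited from its full parent. The rectangle therefore cannot span its whole width. So the rectangle meets at most two of these slabs, and its records lie in at most two blocks.

*Heavy paths.* We mark one child of each internal node as heavy and the other as light, from the top down. The *age* of a record in $B(I)$ is the number of steps to a light child between its birth node and $I$. A record of age $d$ has weight $(3/2)^d$. The light child of $I$ is one that receives at most half of the weight of $B(I)$.

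Let $W(I)$ be the total weight of the records of positive age in $B(I)$. At the heavy child this quantity is at most $W(I)$. At the light child it is at most $\frac34(W(I)+2m)$. By induction $W(I)\le6m$, so all ages are $O(\log m)$. The edges to heavy children divide the tree into paths, each ending at a leaf. It follows that the records of any block are born on $O(\log m)$ of these paths.

*The parts.* For each path, choose a vertical line inside its leaf slab that avoids the records. The line divides the records born on the path into a left part and a right part. Let $p$ be in the right part, born at $I$. A member of this part in $\mathrm{SW}(p)$ lies between the line and $p$, hence in $I$. It is no higher than $p$, so it belongs to $B(I)$. Thus the right part is $2m$-shallow. The left part is symmetric. □

### 5.2. Squares

Fix $X$ and $m\ge2$. A *cell* is a node of the infinite quadtree on $[0,1]^2$. A record $p$ in a cell $C$ spans a rectangle with each of the four corners of $C$.

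*Definition 5.2 (Home Cell).* The *home cell* $\tau(p)$ is the largest cell containing $p$ for which one of these four rectangles has at most $m$ records. We choose one such corner and call its direction the *type* of $p$.

Home cells exist because sufficiently small cells around $p$ contain no other record.

*Definition 5.3 (Probe).* A *probe* is a pair $(C,R)$ of a cell and a rectangle $R\subseteq C$, such that $|R\cap X|\le m$ and $\tau(p)\supseteq C$ for all $p\in R\cap X$.

**LEMMA 5.4.** *The records of a square $Q$ with $|Q\cap X|\le m$ are covered by the rectangles of at most nine probes.*

PROOF. Take the largest cells whose side is at most that of $Q$. The square meets the interiors of at most nine of them. For each such cell $C$, the rectangle $Q\cap C$ contains a corner of $C$. The rectangle spanned by this corner and any $p\in Q\cap C$ lies in $Q$, so $\tau(p)\supseteq C$. Hence $(C,Q\cap C)$ is a probe. □

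We partition the records of each type separately. By reflection it suffices to treat the southwest type, and from now on "corner" means southwest corner. For a record $p$ of this type, let $(\alpha_p,\beta_p)$ be the corner of $\tau(p)$. The rectangle
$$\mathrm{Box}(p)=[\alpha_p,x(p)]\times[\beta_p,y(p)]$$
has at most $m$ records.

*Definition 5.5 (Territory).* The root cell is a *capital*. The *territory* of a capital $A$ consists of the cells $C\subseteq A$ such that the rectangle spanned by the corners of $A$ and $C$ has at most $m$ records. A child of a cell in the territory that is not itself in the territory becomes a new capital.

Corners move only up and to the right as we descend the quadtree. So the territories partition the quadtree into connected subtrees. For a capital $A$, let $X_A$ be the set of southwest records whose home cell is in the territory of $A$.

**LEMMA 5.6.** *The rectangle of a probe $(C,R)$ meets at most two of the sets $X_A$.*

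PROOF. Let $p\in R$ be a southwest record. We claim that $\tau(p)$ is in the territory containing $C$ or in the one directly above it. Otherwise there are consecutive capitals $A'\supset A''$ on the path from $\tau(p)$ down to $C$. The rectangle spanned by their corners has more than $m$ records and lies in $\mathrm{Box}(p)$, a contradiction. □

The next lemma contains the main geometric argument.

**LEMMA 5.7 (ONE TERRITORY).** *Each set $X_A$ can be partitioned into $16m$-shallow sets so that the rectangle of any probe meets $O(\log m)$ of them.*

PROOF. Let $Y=X_A$. In this proof we count only records of $Y$. For $p\in Y$, the lines $x=\alpha_p$ and $y=\beta_p$ cut $\mathrm{SW}(p)$ into $\mathrm{Box}(p)$ and three other regions:

- $\mathrm{Row}(p)$, where $x<\alpha_p$ and $\beta_p<y\le y(p)$;
- $\mathrm{Col}(p)$, where $\alpha_p<x\le x(p)$ and $y<\beta_p$;
- $\mathrm{Diag}(p)$, where $x<\alpha_p$ and $y<\beta_p$.

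Since $Y\subseteq A$ and $\tau(p)$ is in the territory of $A$, the region $\mathrm{Diag}(p)$ has at most $m$ records.

Consider a probe $(C,R)$ for which $S=R\cap Y$ is nonempty. Replace $C$ by the smallest cell of the territory that contains it, and let $(\alpha,\beta)$ be its corner. We still have $\tau(p)\supseteq C$ for every $p\in S$, so $\alpha_p\le\alpha$ and $\beta_p\le\beta$. Also, $\mathrm{SW}(\alpha,\beta)$ has at most $m$ records.

We divide $Y$ into three classes and partition each class. The partitions do not depend on the probe.

*Class 1: $\mathrm{Col}(p)$ has at most $3m$ records.* Suppose that $S$ meets this class. Let $p$ be the highest and $q$ the rightmost of its records in the class. All these records lie in the bottomless rectangle $[\alpha,x(q)]\times(-\infty,y(p)]$.

Above height $\beta$ this rectangle has at most $3m$ records, by Lemma 4.4 applied to $Y\cap C$. The lemma applies because $\mathrm{SW}(z)\cap C\subseteq\mathrm{Box}(z)$ for $z\in S$. Below height $\beta$ the rectangle lies in $\mathrm{Box}(q)\cup\mathrm{Col}(q)$, which has at most $4m$ records. The total is less than $8m$, so Lemma 5.1 with parameter $8m$ gives the required partition of this class.

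*Class 2: $p$ is not in Class 1, and $\mathrm{Row}(p)$ has at most $3m$ records.* The same argument applies with the coordinates exchanged.

*Class 3: both $\mathrm{Row}(p)$ and $\mathrm{Col}(p)$ have more than $3m$ records.* Let $Z$ be the set of all $z\in Y$ for which $\mathrm{SW}(z)$ has at most $3m$ records. Let $\rho(a)$ be the number of members of $Z$ with $x$-coordinate less than $a$. We partition Class 3 by the *label* $\lfloor\rho(\alpha_p)/m\rfloor$.

We first show that the probe sees at most three labels. Let $p\in S$ be in Class 3, and let $z\in Z$ satisfy $\alpha_p<x(z)<\alpha$. Then $y(z)\le y(p)$, since otherwise $\mathrm{SW}(z)$ would contain $\mathrm{Row}(p)$. So $z$ lies in $\mathrm{Box}(p)$ if $y(z)>\beta_p$, and in $\mathrm{SW}(\alpha,\beta)$ otherwise. Hence
$$\rho(\alpha)-2m\le\rho(\alpha_p)\le\rho(\alpha),$$
which leaves at most three possible labels.

It remains to show that the parts are shallow. Let $p$ and $q$ be in Class 3 and have the same label, so that $|\rho(\alpha_p)-\rho(\alpha_q)|<m$.

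- Suppose that $q\in\mathrm{Row}(p)$. Take the $m$ leftmost records of $\mathrm{Col}(q)$. The southwest quadrant of each contains only records among these $m$ or in $\mathrm{Diag}(q)$, so all of them are in $Z$. They satisfy $\alpha_q<x\le x(q)<\alpha_p$. Thus $\rho(\alpha_p)-\rho(\alpha_q)\ge m$, a contradiction.
- Suppose that $q\in\mathrm{Col}(p)$. Take the $2m$ lowest records of $\mathrm{Row}(q)$. For the same reason, all of them are in $Z$. They satisfy $x<\alpha_q$ and $y<\beta_p$. At most $m$ of them lie in $\mathrm{Diag}(p)$, so at least $m$ satisfy $\alpha_p<x<\alpha_q$. Thus $\rho(\alpha_q)-\rho(\alpha_p)\ge m$, again a contradiction.

Every record of $\mathrm{SW}(p)$ in the same part as $p$ therefore lies in $\mathrm{Box}(p)\cup\mathrm{Diag}(p)$. So each part is $2m$-shallow. □

**THEOREM 5.8 (SHALLOW PARTITION).** *For $m\ge2$, every dataset in general position can be partitioned into $16m$-shallow sets so that each square with at most $m$ records meets $O(\log m)$ of them.*

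PROOF. Apply Lemma 5.7 to every territory of each of the four types. A square with at most $m$ records is covered by nine probes (Lemma 5.4). For each type, each probe meets at most two sets $X_A$ (Lemma 5.6), and it meets $O(\log m)$ parts of each. □

### 5.3. The local discrepancy bound

PROOF OF THEOREM 3.5. Apply Theorem 5.8 with parameter $4m$, and color each part by Lemma 4.5 with parameter $64m$. Then $|\chi(R)|=O(\log^{7/2}m)$ whenever $R$ lies in a square with at most $4m$ records.

Now let $Q$ be a square with $N>m$ records. It suffices to cut $Q$ into $O(N/m)$ rectangles, each lying in a square with at most $4m$ records. We then intersect $R$ with these rectangles and add the bounds.

Consider the quadtree rooted at $Q$. After a small generic enlargement of $Q$, no record lies on the boundary of any of its cells. Call a cell *crowded* if it has more than $m$ records. The crowded cells form a finite tree with fewer than $N/m$ leaves, and hence with $O(N/m)$ branching nodes. We take the uncrowded children of these leaves and branching nodes as pieces.

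The other crowded cells form $O(N/m)$ chains. Each cell in a chain has three uncrowded children, which together hold at most $3m$ records. Cut each chain greedily into segments whose uncrowded children hold at most $4m$ records in total, and more than $m$ except in the last segment. There are $O(N/m)$ segments. The uncrowded children of a segment make up a region $C\setminus C'$, where $C'$ is a descendant of $C$.

The lines through the sides of $C'$ cut $C\setminus C'$ into at most eight rectangles, whose side lengths are positive multiples of the side of $C'$. Consider one of them, and assume by symmetry that its width $w$ is at least its height. If it is directly above or below $C'$, it is itself a square. Otherwise it lies in a full-height strip of $C$ of width $w$ that avoids the interior of $C'$, and so in a square of side $w$ inside that strip. In both cases the square has at most $4m$ records. □

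## 6. THINNING BY REPEATED HALVING

Section 6.1 constructs priorities that are accurate over a long range of scales. Section 6.2 joins such ranges together.

### 6.1. One range of scales

Fix an integer $c\ge1$ such that $\lambda(m)\le m^{1/3}$ for all $m\ge c^3$.

**Algorithm 1.** HALVE$(X,K,J)$, for integers $K\ge2$ and $J\ge0$.

1. Assign all records of $X$ to the interval $(0,1]$.
2. For $i=0,\dots,J-1$, and for each dyadic interval of length $2^{-i}$: color its records by Theorem 3.5 with parameter $m_i=(c(K+J-i))^3$. Toss a fair coin to decide which color class goes to the left half of the interval and which to the right half.
3. Give each record $p$ an independent uniform value $v(p)$ in its final interval.

Each $v(p)$ is uniform on $(0,1]$, and the values are distinct with probability one.

**LEMMA 6.1 (HALVING).** *Let $X'$ be the set of records assigned to a dyadic interval of length $2^{-i}$, where $0\le i\le J$. For every outcome of the coins, every square $Q$, and every rectangle $R\subseteq Q$,*
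$$\big|\,|R\cap X'|-2^{-i}|R\cap X|\,\big|\le O\big(\log^{7/2}(K+J-i)\big)+\frac{2}{K}\,2^{-i}|Q\cap X|.$$

PROOF. Fix $Q$ and put $N=|Q\cap X|$. Let $e_i$ be the maximum of the left side over all $R\subseteq Q$ and all intervals of length $2^{-i}$. Put $\lambda_i=\lambda(m_i)$ and $\varepsilon_i=\lambda_i/m_i$. Then
$$\sum_{i<J}\varepsilon_i\le\sum_{r\ge1}(K+r)^{-2}\le 1/K.$$
We have $e_0=0$ and $|Q\cap X'|\le2^{-i}N+e_i$. Theorem 3.5 therefore gives
$$2^{i+1}e_{i+1}\le(1+\varepsilon_i)\,2^ie_i+2^i\lambda_i+\varepsilon_iN.$$
Since $\prod_i(1+\varepsilon_i)\le e^{1/2}<2$, it follows that
$$e_i\le2\sum_{r=1}^{i}2^{-r}\lambda_{i-r}+\frac2K\,2^{-i}N.$$
Finally, $\lambda_{i-r}=O(\log^{7/2}(K+J-i+r))$, so the sum is $O(\log^{7/2}(K+J-i))$. □

**LEMMA 6.2 (THRESHOLDS).** *Let $0\le j\le J$ be an integer, and let $Q$ be a square with $|Q\cap X|\le2^j$. For every outcome, every rectangle $R\subseteq Q$, and every $0\le t\le\min(1,4K2^{-j})$,*
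$$\big|\,|\{p\in R\cap X: v(p)\le t\}|-t\,|R\cap X|\,\big|=O\big(\log K\cdot\log^{7/2}(K+J-j)\big).$$

PROOF. Suppose first that $t$ is a multiple of $2^{-j}$. Then $(0,t]$ is a disjoint union of $O(\log K)$ dyadic intervals, with lengths $2^{-i}$ satisfying $1\le2^{j-i}\le4K$. By Lemma 6.1, each contributes error $O(\log^{7/2}(K+J-j))$. Any other $t$ lies between two consecutive multiples in the allowed range. By monotonicity, this adds at most $2^{-j}|R\cap X|\le1$ to the error. □

Lemma 6.1 also gives the following bound for a single sample.

**COROLLARY 6.3 (RELATIVE APPROXIMATIONS).** *For $p,\varepsilon\in(0,1/2]$, every nonempty dataset $P$ has a subset $S$ of size $O(\log^{7/2}(1/\varepsilon)/(\varepsilon p))$ such that, for every square $Q$ and rectangle $R\subseteq Q$,*
$$\left|\frac{|R\cap S|}{|S|}-\frac{n(R)}{n}\right|\le\varepsilon\max\left(p,\frac{n(Q)}n\right).$$

PROOF. Let $K=\lceil12/\varepsilon\rceil$. Let $\Lambda=\Theta(\log^{7/2}K)$ bound the first term in Lemma 6.1 when $i=J$. If $pn<K\Lambda$, take $S=P$. Otherwise let $J$ be the largest integer with $2^{-J}pn\ge K\Lambda$, and let $S$ be the set assigned to one final interval by HALVE$(P,K,J)$. Then
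$$\big|\,|R\cap S|-2^{-J}n(R)\big|\le\tfrac3K\,2^{-J}\max(pn,n(Q)).$$
For a square containing all of $P$, this gives $\big||S|-2^{-J}n\big|\le\frac3K2^{-J}n$, which proves the size bound. The two inequalities bound the required difference by $\frac{6/K}{1-3/K}\max(p,n(Q)/n)$, and the leading factor is at most $\varepsilon$. □

### 6.2. All scales

Given priorities $u$ and a viewport $Q$ with $N=n(Q)\ge1$, define
$$E_Q(t)=\max_{R\subseteq Q}\big|\,|\{p\in R\cap P:u(p)\le t\}|-t\,n(R)\big|,\qquad t_Q=\min(1,2K/N).$$
With $j=\lceil\log N\rceil$ we have $t_Q\le\min(1,4K2^{-j})$, as Lemma 6.2 requires.

**LEMMA 6.4.** *If $E_Q(t)\le E$ for all $t\le t_Q$, then $\mathrm{err}_K(Q)\le2E$.*

PROOF. The claim is trivial if $E>K$. Otherwise at least $\min(K,N)$ records of $Q$ have priority at most $t_Q$. For $k\le\min(K,N)$, let $t\le t_Q$ be the $k$th smallest priority in $Q$. Then $|\mathrm{Top}_k(Q)\cap R|$ is within $E$ of $t\,n(R)$. Also $|k-tN|\le E$, so $k\,n(R)/N$ is within $E$ of $t\,n(R)$. □

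One run of HALVE over all scales incurs a dependence on $\log\log n$. To remove it, we restart the algorithm after every $\ell$ scales. A fixed viewport is then unlikely to contain any record chosen at a much coarser scale.

**Algorithm 2.** PRIORITIES$(P,K,\delta)$.

1. Set $\ell=\lceil\log(2K/\delta)\rceil$, and choose an integer $G\ge0$ with $2^{(G+1)\ell}\ge n$. Set $\theta_s=2^{-s\ell}$ for $0\le s\le G$, and $\theta_{G+1}=0$.
2. For $s=G,G-1,\dots,0$:
   - Let $X_s$ be the set of records without a priority. Run HALVE$(X_s,K,(s+2)\ell)$ with fresh randomness to obtain $v_s$.
   - For each $p\in X_s$, compute $\theta_{s+1}+(1-\theta_{s+1})v_s(p)$. If this value is at most $\theta_s$, make it the priority $u(p)$.

PROOF OF THEOREM 3.4. *Part 1.* We use Algorithm 2. Since $\theta_0=1$, every record receives a priority. For $t\in(\theta_{s+1},\theta_s]$, put
$$\sigma=\frac{t-\theta_{s+1}}{1-\theta_{s+1}}\le t.$$
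The records with $u(p)\le t$ are those outside $X_s$, together with those in $X_s$ that have $v_s(p)\le\sigma$. By downward induction on $s$, we get $\Pr[u(p)\le t]=\theta_{s+1}+(1-\theta_{s+1})\sigma=t$. So each priority is uniform.

Fix $Q$, with $N$ and $j$ as above. Let $r$ be the least index with $\theta_rN\le\delta$. With probability at least $1-\delta$, no record of $Q$ has priority at most $\theta_r$. Assume that this event occurs. Then $E_Q(t)\le1$ for $t\le\theta_r$.

Now let $t\le t_Q$ lie in $(\theta_{s+1},\theta_s]$ for some $s<r$. Since $\theta_sN>\delta$, we have $N>2^{(s-1)\ell}$. If $s<G$, then $N<2K/\theta_{s+1}\le2^{(s+2)\ell}$. If $s=G$, the same upper bound follows from $N\le n$. Hence
$$(s-1)\ell<j\le(s+2)\ell.\tag{1}$$
Lemma 6.2 therefore applies to $v_s$ at threshold $\sigma$, with error at most some $\Delta=O(\log K\cdot\log^{7/2}(K+\ell))$.

Suppose that a rectangle $R\subseteq Q$ has $g$ records of priority at most $\theta_{s+1}$. Its number of records of priority at most $t$ is within $\Delta$ of $g+\sigma(n(R)-g)$. Moreover,
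$$g+\sigma(n(R)-g)-t\,n(R)=(1-\sigma)\big(g-\theta_{s+1}n(R)\big).$$
Thus $E_Q(t)\le E_Q(\theta_{s+1})+\Delta$. At most three values of $s$ satisfy (1), so iterating gives $E_Q(t)\le3\Delta+1$ for all $t\le t_Q$. Lemma 6.4 now gives the stated bound. The bound on the expectation follows because the error never exceeds $K$.

*Part 2.* Let $u$ be the output of HALVE$(P,K,\lceil\log n\rceil)$. By Lemma 6.2, all viewports satisfy $E_Q(t)\le E$ for $t\le t_Q$, with $E$ as stated. Lemma 6.4 bounds the error.

Suppose that $E\le K<N$. At most $K$ records of $Q$ have priority at most $(K-E)/N$, so all of them are visible. If $(K+E)/N<1$, then at least $K$ records have priority at most $(K+E)/N$, so no later record is visible. Since $u(p)$ is uniform, the bounds on the probability of being visible follow. □

## 7. LOWER BOUNDS

### 7.1. A single viewport

Wei [2026] proved that for every $K\ge2$ there are $K$ points in the plane such that every coloring has a rectangle with $|\chi(R)|=\Omega(\log^{3/2}K)$. Take a viewport $Q$ that contains these points, and any order on them. Color the first $\lfloor K/2\rfloor$ points $+1$ and the others $-1$. Then $|\chi(R)|\le2\,\mathrm{err}_K(Q)+1$ for every rectangle. So every order has error $\Omega(\log^{3/2}K)$ for large $K$, and the expected error in Theorem 3.4 is optimal up to a factor $O(\log^3K)$.

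### 7.2. Attribute filters

Suppose that each record also has a numerical attribute. A *view* consists of a viewport and a threshold. It retains the records whose attribute is at most the threshold. We measure its error within the filtered dataset, under the order inherited from $P$. Rand has expected error $O(\sqrt K)$ in each view.

**THEOREM 7.1 (FILTERS).** *For every $K\ge6$ there is a dataset of $K^{O(K)}$ records with one attribute such that:*

1. *every fixed order has error $\Omega(K)$ in some view;*
2. *for every distribution over orders, some fixed view has expected error $\Omega(\sqrt K)$.*

PROOF. Let $h=2\lfloor K/6\rfloor$. Take the dataset of Example 3.3, with depth as the attribute. Add a set $A$ of $h$ records at the origin, with attribute 0.

For a node $v$, let $z_v$ be the coordinatewise maximum of the positions in its subtree. Take a square with upper right corner $z_v$ that contains the origin. Its records are $A$, the path to $v$, and the subtree of $v$. With threshold $\mathrm{depth}(v)+1$, the view consists of $A$, the path to $v$, and the children of $v$. It has at most $3h\le K$ records, and each of these three sets is cut out by a rectangle. Let $E_v$ be the error of this view.

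Call a record *early* if it comes no later than the $(h/2)$th record of $A$. The early records form a prefix of every view. Testing this prefix on $A$ shows that the fraction of early records in the view is within $E_v/h$ of $1/2$. So if $F$ is the path to $v$ or the set of children of $v$, then
$$\big|\,|\{p\in F: p\text{ is early}\}|-|F|/2\,\big|\le2E_v.\tag{2}$$

For the first claim, start at the root and move to an early child as long as one exists. We reach either an internal node with no early child, or a leaf whose whole path is early. In both cases (2) gives $E_v\ge h/4$.

For the second claim, choose a uniformly random root-to-leaf path $v_0,\dots,v_h$, independently of the order. Given the order and the path up to $v_i$, the probability that $v_{i+1}$ is early is within $2E_{v_i}/h$ of $1/2$, by (2). We can therefore couple these $h$ indicators with independent fair coins so that step $i$ disagrees with conditional probability at most $2E_{v_i}/h$. Let $H$ be the number of heads. Applying (2) to the path to $v_h$ gives
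$$\mathbb E\,|H-h/2|\le2\,\mathbb E[E_{v_h}]+\frac2h\sum_{i<h}\mathbb E[E_{v_i}]\le4\max_v\mathbb E[E_v].$$
The left side is $\Omega(\sqrt h)$. □

Reading the attribute as a third coordinate shows that Theorem 3.4 has no analogue for cubes in three dimensions.

## 8. CONCLUSIONS

For point data and square viewports, zoom consistency does not force the error of a random sample. One precomputed random order gives each viewport an expected error within polylogarithmic factors of the worst-case optimum for a single viewport, regardless of the size of the dataset. The reason is geometric: every planar dataset splits into shallow sets, only a few of which meet any square with few records. With attribute filters, by contrast, Rand is optimal among precomputed orders in the worst case.

Several questions remain. Our guarantee for all viewports at once still depends on $\log\log n$, and we do not know whether this is necessary. The best exponent of the logarithm in Theorem 3.5 lies between $3/2$ and $7/2$. Our results are also asymptotic existence theorems, and we have not optimized their constants or tested them experimentally. The colorings are built explicitly from those of Theorem 3.6. Using instead the randomized polynomial-time $O(\log^2m)$ colorings of Bansal and Garg [2017] raises the exponents $7/2$ and $9/2$ by one half. Finding a near-linear-time construction is a natural next step.
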